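# On the strong law of large numbers for nonlinear Markov chain Monte Carlo

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\pi$ be a probability measure on a measurable space. Andrieu, Jasra, Doucet and Del Moral proved a strong law of large numbers for a sampler of $\pi$ whose proposals come from the past of an auxiliary Markov chain. We give a short proof of their theorem. It uses one Poisson equation, that of the limiting kernel. The resulting error is controlled by the Glivenko–Cantelli argument, because the acceptance probabilities form a monotone one-parameter family. No topology on the state space is required. A supplementary argument extends the law to every function dominated by the drift function.

## 1. Introduction

Markov chain Monte Carlo (MCMC) estimates an integral $\pi(f)$ by the average

$$S_n^X(f)=\frac1{n+1}\sum_{k=0}^n f(X_k)$$

along a simulated path. When $\pi$ has several modes, it can help to run a second chain $\{Y_n\}$ with an easier target $\eta$, and to let $\{X_n\}$ jump to states which that chain has visited. The equi-energy sampler [10] and the nonlinear MCMC method of Andrieu, Jasra, Doucet and Del Moral [1] both do this. The process $\{X_n\}$ is then not Markov, and its strong law of large numbers (SLLN) needs a separate proof. This SLLN is the main result of [1] (Theorem 6.1 there).

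### 1.1. Earlier analyses of interacting approximations

At time $n$ the sampler uses a kernel $K_\mu$, where $\mu=S_n^Y$ is the empirical measure of the auxiliary chain. The proof in [1] centres $f(X_n)$ at the invariant measure of this random kernel and solves a different Poisson equation at each time. It therefore needs ergodicity bounds uniform in $\mu$, regularity in $\mu$ of the invariant measures and Poisson solutions, and convergence of the random invariant measures. The last step rests on an SLLN for $U$- and $V$-statistics of all orders.

Fort, Moulines and Priouret [4] use the same centring. They obtain convergence of the invariant measures by equicontinuity, and their application to this sampler assumes a Polish space, a continuous density and a Feller kernel. Another route to the SLLN for $U$-statistics is given in [5]. For kernels with a common invariant measure, [11] is an accessible account of the method of varying Poisson equations.

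The closest precedents for our argument concern other limit theorems. Atchadé [2, Section 3.4] uses the Poisson equation of the limiting kernel, with essentially the decomposition (6.1) below, to study a central limit theorem on a compact space under Lipschitz assumptions. The same paper approaches a uniform law of large numbers through a continuity estimate for the acceptance probability (Lemma 4.3). Atchadé and Wang [3, Section 3] also compare the sampler directly with its limiting kernel. They bound the resulting empirical process by chaining, under continuity and sub-Gaussian assumptions, to obtain a rate for $\mathbb E f(X_n)$. None of these results is used here.

### 1.2. Motivation and structure of the paper

Our aim is to show that direct comparison with the limiting kernel proves the full theorem of [1], with monotonicity taking the place of regularity assumptions. The invariant measures, iterates and Poisson equations of the random kernels never appear. The proof quotes two textbook results, both stated in Section 2: the ergodic theorem for an ordinary Markov chain and the martingale SLLN.

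Sections 2–4 give the notation, the algorithm and the assumptions. Section 5 treats the kernels, and Section 6 states the SLLN and explains its proof. Section 7 contains two extensions and Section 8 concludes. Appendices A and B prove the main result; Appendix C is needed only for Section 7.

## 2. Notation and definitions

### 2.1. Notation

Let $(E,\mathcal E)$ be a measurable space, with $\mathcal E$ countably generated as in [1]. Functions are measurable and real-valued; vector-valued functions can be treated coordinatewise. For a measure $\mu$ and a kernel $R$, write $\mu(f)=\int f\,d\mu$ and $Rf(x)=\int R(x,du)f(u)$. The identity kernel is $I$, and $s\otimes\nu$ is the kernel $s(x)\nu(du)$.

For $U:E\to[1,\infty)$ and a signed measure $\xi$, put

$$|f|_U=\sup_{x\in E}\frac{|f(x)|}{U(x)},\qquad \mathscr L_U=\{f:|f|_U<\infty\},\qquad \|\xi\|_U=\sup_{|f|\le U}|\xi(f)|.$$

The empirical measure of a process $\{Z_n\}$ is $S_n^Z=(n+1)^{-1}\sum_{k=0}^n\delta_{Z_k}$.

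### 2.2. Two classical laws of large numbers

**Ergodic theorem** [12, Theorem 17.1.7]. Let $\{Y_n\}$ be a Markov chain with kernel $P$ and invariant probability $\eta$. Suppose that $P^n(y,\cdot)\to\eta$ in total variation for every $y$, so that the chain is positive Harris. Then $S_n^Y(\phi)\to\eta(\phi)$ a.s., for every starting point and every $\eta$-integrable $\phi$.

**Martingale SLLN** (Chow; see [8, Theorem 2.18]). Let $\{D_k\}$ be martingale differences with $\sum_{k\ge1}k^{-p}\,\mathbb E|D_k|^p<\infty$ for some $p\in(1,2]$. Then $n^{-1}\sum_{k=1}^nD_k\to0$ a.s.

## 3. Nonlinear MCMC

### 3.1. The nonlinear kernel

Let $\pi$ and $\eta$ be equivalent probability measures, with density $g=d\pi/d\eta:E\to(0,\infty)$. Let $K$ and $P$ be Markov kernels and let $\epsilon\in(0,1)$. For a probability measure $\mu$, the kernel of [1, Section 3.3] is $K_\mu=(1-\epsilon)K+\epsilon Q_\mu$, where

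$$Q_\mu f(x)=f(x)+\int\alpha(x,u)[f(u)-f(x)]\,\mu(du),\qquad \alpha(x,u)=1\wedge\frac{g(u)}{g(x)}. \tag{3.1}$$

The measure $\pi(dx)\eta(du)\alpha(x,u)=[g(x)\wedge g(u)]\,\eta(dx)\eta(du)$ is symmetric, so $\pi Q_\eta=\pi$.

### 3.2. Algorithm

Start from any point $(X_0,Y_0)=(x_0,y_0)$ and abbreviate

$$K_n=K_{S_n^Y}.$$

Given $\mathcal G_n=\sigma(X_k,Y_k:k\le n)$, draw $X_{n+1}\sim K_n(X_n,\cdot)$ and $Y_{n+1}\sim P(Y_n,\cdot)$ independently. All probabilities and expectations refer to this process.

## 4. Assumptions

### 4.1. Assumptions

**(A1)** *Stability of $K$.* There is a function $V:E\to[1,\infty)$ such that:

- (i) $\pi K=\pi$.
- (ii) For each $d\ge1$ there are $\theta_d\in(0,1)$ and a probability measure $\nu_d$ with $K(x,\cdot)\ge\theta_d\nu_d$ for all $x\in C_d=\{V\le d\}$.
- (iii) $KV\le\lambda V+b$ for some $\lambda\in(0,1)$ and $b\in[1,\infty)$.

**(A2)** *Stability of $P$.* The kernel $P$ is $\eta$-invariant and $W$-uniformly ergodic for some $W:E\to[1,\infty)$ with $V\in\mathscr L_W$. That is, $\eta(W)<\infty$ and, for some $M<\infty$ and $\rho\in(0,1)$,

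$$\|P^n(y,\cdot)-\eta\|_W\le M\rho^nW(y),\qquad y\in E,\ n\ge0.$$

### 4.2. Discussion of the assumptions

These conditions follow from those with the same labels in [1]. We have dropped the irreducibility of $K$, the growth of $V$ at infinity, and the one-step drift and minorization conditions on $P$. We have also dropped assumption (A3) of [1], that $E$ is Polish.

The main proof uses (A2) only through the following consequences, the last of which is the ergodic theorem:

$$\eta(V)<\infty,\qquad \sup_n\mathbb EV(Y_n)<\infty,\qquad S_n^Y(\phi)\to\eta(\phi)\ \text{ a.s. for each }\phi\in\mathscr L_V. \tag{4.1}$$

## 5. Properties of $K_\mu$

For $r\in(0,1]$, write $U=V^r$ and $\beta_r=(1-\epsilon)(1-\lambda^r)\in(0,1)$. Jensen's inequality gives $KU\le(\lambda V+b)^r\le\lambda^rU+b$, and (3.1) gives $Q_\mu U\le U+\mu(U)$. Hence

$$K_\mu U\le(1-\beta_r)U+b+\mu(U). \tag{5.1}$$

We solve the Poisson equation only for the deterministic kernel $K_\eta$. The following fact is standard (see [7]), and we include a direct proof.

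**Proposition 5.1.** *Assume (A1)–(A2) and let $r\in(0,1]$. Then $\pi(U)<\infty$, and for each $f\in\mathscr L_U$ there is $h\in\mathscr L_U$ such that, everywhere on $E$,*

$$h-K_\eta h=f-\pi(f).$$

## 6. Law of large numbers

### 6.1. Main result

**Theorem 6.1.** *Assume (A1)–(A2). For every $r\in[0,1)$, every $f\in\mathscr L_{V^r}$ and every starting point $(x_0,y_0)$,*

$$S_n^X(f)\longrightarrow\pi(f)\qquad\text{a.s.}$$

### 6.2. Strategy of the proof

For $h\in\mathscr L_U$, set

$$A_n(h)=\frac1{n+1}\sum_{k=0}^n(h-K_kh)(X_k).$$

Then

$$S_n^X(h-K_\eta h)=A_n(h)+\frac1{n+1}\sum_{k=0}^n(K_kh-K_\eta h)(X_k). \tag{6.1}$$

With $h$ from Proposition 5.1, the left side is $S_n^X(f)-\pi(f)$. The next two propositions deal with the two terms on the right.

### 6.3. The martingale term

Since $h$ does not change with time, $(n+1)A_n(h)$ is a martingale plus two boundary terms.

**Proposition 6.2.** *Assume (A1)–(A2) and let $r\in[1/2,1)$. For each $h\in\mathscr L_U$, $A_n(h)\to0$ a.s.*

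Applied to $h=U$ and combined with (5.1), this also shows that $S_n^X(U)$ stays bounded.

### 6.4. Convergence of the kernels

The measure $S_n^Y$ is discrete, so in general $K_n$ does not converge to $K_\eta$ in operator norm. However, (6.1) involves only one function $h$. Moreover, $\alpha(x,\cdot)$ depends on $x$ only through the number $g(x)$, and does so monotonically. This makes the convergence uniform in $x$.

**Proposition 6.3.** *Assume (A1)–(A2) and let $r\in(0,1]$. For each $h\in\mathscr L_U$, $|K_nh-K_\eta h|_U\to0$ a.s.*

## 7. Extensions

### 7.1. Several levels

As in [4], the auxiliary process need not be Markov. Fix $r\in[1/2,1)$. Suppose that both processes are adapted to a filtration $\{\mathcal G_n\}$ and that $X_{n+1}$ has conditional law $K_n(X_n,\cdot)$ given $\mathcal G_n$. The proof uses only three properties of $(\{Y_n\},\eta)$: that $\eta(U)<\infty$, that $\sup_n\mathbb EV(Y_n)<\infty$, and the SLLN on $\mathscr L_U$.

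It establishes the same three properties for $(\{X_n\},\pi)$. By induction, Theorem 6.1 therefore holds for any finite sequence of such samplers, each feeding the next, provided their local kernels satisfy (A1) with a common $V$ and the initial chain satisfies (A2).

### 7.2. The case $r=1$

The endpoint excluded in [1] follows with an additional truncation argument.

**Proposition 7.1.** *Assume (A1)–(A2). For every $f\in\mathscr L_V$ and every starting point, $S_n^X(f)\to\pi(f)$ a.s.*

## 8. Summary

The SLLN of [1] follows from one Poisson equation, the martingale SLLN and a one-dimensional uniform convergence argument. Apart from the identity $\pi Q_\eta=\pi$, the form of $\alpha$ matters only in Proposition 6.3. The proof therefore applies to any other acceptance probability for which that identity and that proposition hold.

## Appendix A: Properties of $K_\mu$

**Proof of Proposition 5.1.** We use Nummelin's residual kernel construction; see [13] and also [9]. Put $B=b+\eta(U)$, choose $d$ with $\beta_rd^r\ge2B$, and define

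$$s=(1-\epsilon)\theta_d\mathbb I_{C_d},\qquad \nu=\nu_d,\qquad R=K_\eta-s\otimes\nu,\qquad G=\sum_{k\ge0}R^k.$$

By (A1)(ii), $R$ is a nonnegative kernel. Let $c=B/[(1-\epsilon)\theta_d]$. Then $B=cs$ on $C_d$ and $B\le\beta_rU/2$ off $C_d$, so (5.1) gives

$$RU\le(1-\beta_r/2)U+cs,\qquad R1=1-s. \tag{A.1}$$

Thus $\beta_rU/2\le(U+c)-R(U+c)$. Applying $R^k$ and summing over $k$ yields

$$GU\le2(U+c)/\beta_r. \tag{A.2}$$

In particular, $G$ maps $\mathscr L_U$ into itself, and $R^n1\le R^nU\to0$ pointwise.

Next, $\pi=\pi K_\eta=\pi R+\pi(s)\nu$. Iterating gives $\pi=\pi R^n+\pi(s)\sum_{k<n}\nu R^k$. Since $\pi(R^n1)\to0$ by bounded convergence,

$$\pi=\pi(s)\,\nu G.$$

Hence $\pi(s)>0$. At a point where $s>0$, the inequality $s\,\nu(U)\le K_\eta U$ shows that $\nu(U)<\infty$. So $\pi(U)<\infty$ by (A.2). Finally, for $\phi\in\mathscr L_U$,

$$G\phi-K_\eta G\phi=\phi-s\,\nu(G\phi)=\phi-\frac{\pi(\phi)}{\pi(s)}\,s. \tag{A.3}$$

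Take $\phi=f-\pi(f)$ and $h=G\phi$. ∎

## Appendix B: Proof of the main result

**Proof of Theorem 6.1.** The spaces $\mathscr L_{V^r}$ increase with $r$, so we may assume $r\in[1/2,1)$. Evaluate (5.1) at $X_k$ with $\mu=S_k^Y$, and average over $k\le n$:

$$\beta_rS_n^X(U)\le A_n(U)+b+\sup_kS_k^Y(U). \tag{B.1}$$

By Proposition 6.2 and (4.1), $\sup_nS_n^X(U)<\infty$ a.s.

Take $h$ from Proposition 5.1. For every $N$, the terms with $k<N$ do not affect the following limit, so

$$\limsup_{n\to\infty}\frac1{n+1}\sum_{k=0}^n|K_kh-K_\eta h|(X_k)\le\sup_{k\ge N}|K_kh-K_\eta h|_U\ \sup_nS_n^X(U). \tag{B.2}$$

By Proposition 6.3, the right side tends to zero a.s. as $N\to\infty$. Also $A_n(h)\to0$ a.s. by Proposition 6.2. The theorem now follows from (6.1). ∎

**Proof of Proposition 6.2.** Inequality (5.1) with exponent $1$ gives

$$\mathbb EV(X_{n+1})\le(1-\beta_1)\,\mathbb EV(X_n)+b+\sup_k\mathbb EV(Y_k).$$

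So $\sup_n\mathbb EV(X_n)<\infty$ by (4.1), a bound also noted in [6]. With $p=1/r\in(1,2]$ we have $|h|^p\le|h|_U^pV$, and hence $\sup_n\mathbb E|h(X_n)|^p<\infty$.

The variables $D_k=h(X_k)-K_{k-1}h(X_{k-1})$ are martingale differences for $\{\mathcal G_k\}$, and

$$(n+1)A_n(h)=h(X_0)-h(X_{n+1})+\sum_{k=1}^{n+1}D_k. \tag{B.3}$$

By conditional Jensen, $\mathbb E|D_k|^p\le2^p\,\mathbb E|h(X_k)|^p$. The martingale SLLN therefore shows that the sum is $o(n)$ a.s. Also $h(X_n)/n\to0$ a.s., because $\mathbb E\sum_{n\ge1}|h(X_n)/n|^p<\infty$. ∎

**Proof of Proposition 6.3.** For $t\in[0,\infty]$ let $a_t=1\wedge tg$, so that $\alpha(x,\cdot)=a_{1/g(x)}$. For $\phi\in\mathscr L_U$ put

$$\Delta_n(\phi)=\sup_{t\in[0,\infty]}|S_n^Y(a_t\phi)-\eta(a_t\phi)|.$$

By (3.1), $|K_nh(x)-K_\eta h(x)|\le\Delta_n(h)+|h(x)|\Delta_n(1)$ for every $x$. Hence

$$|K_nh-K_\eta h|_U\le\Delta_n(h)+|h|_U\,\Delta_n(1).$$

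It suffices to show that $\Delta_n(\phi)\to0$ a.s. for each $\phi\in\mathscr L_U$. Taking positive and negative parts, we may assume $\phi\ge0$.

We follow the classical Glivenko–Cantelli argument. The functions $F_n(t)=S_n^Y(a_t\phi)$ and $F(t)=\eta(a_t\phi)$ are nondecreasing. By dominated convergence, $F$ is finite and continuous on $[0,\infty]$. Given $\delta>0$, choose deterministic points $0=t_0<\dots<t_J=\infty$ with $F(t_j)-F(t_{j-1})\le\delta$. Monotonicity on each interval $[t_{j-1},t_j]$ gives

$$\Delta_n(\phi)\le\delta+\max_{0\le j\le J}|F_n(t_j)-F(t_j)|.$$

The maximum tends to zero a.s. by (4.1). Let $\delta\to0$ along a sequence. ∎

This completes the proof of Theorem 6.1.

## Appendix C: The case $r=1$

**Proof of Proposition 7.1.** Take $r=1$, so that $U=V$, and keep $s$, $\nu$ and $G$ from Appendix A.

*Step 1: a dominating measure.* The nonnegative kernel $\tilde R=(1-\epsilon)K+\epsilon I-s\otimes\nu$ also satisfies (A.1). Hence $\tilde G=\sum_{k\ge0}\tilde R^k$ satisfies (A.2). The measure

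$$\bar\eta=\eta+\sum_{n\ge0}|P^n(y_0,\cdot)-\eta|$$

is at least as large as the law of each $Y_n$, and $\bar\eta(V)<\infty$ by (A2).

Let $m_n$ be the law of $X_n$. Since $Q_\mu(x,\cdot)\le\delta_x+\mu$, we have $m_{n+1}\le m_n\tilde R+\nu+\bar\eta$. The measure $m=(\delta_{x_0}+\nu+\bar\eta)\tilde G$ satisfies $m=\delta_{x_0}+\nu+\bar\eta+m\tilde R$ and $m(V)<\infty$. By induction, $m_n\le m$ for all $n$.

*Step 2: a one-sided form of Proposition 6.2.* Let $0\le h\in\mathscr L_V$. We use Kolmogorov's truncation $h_k=h\wedge k$. Since $\sum_{k\ge1}k^{-2}(z\wedge k)^2\le3z$ for $z\ge0$, Step 1 gives

$$\sum_{k\ge1}\mathbb P\bigl(h(X_k)>k\bigr)\le m(h)<\infty,\qquad \sum_{k\ge1}k^{-2}\,\mathbb E\bigl[h_k(X_k)^2\bigr]\le3m(h).$$

By the second bound, the martingale SLLN applies with $p=2$ to $\tilde D_k=h_k(X_k)-K_{k-1}h_k(X_{k-1})$. By the first bound, the Borel–Cantelli lemma and $h_k\le h$, almost surely $D_k\le\tilde D_k$ for all large $k$. As $h(X_{n+1})\ge0$, identity (B.3) yields

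$$\limsup_nA_n(h)\le0\qquad\text{a.s.}$$

*Step 3: conclusion.* Step 2 with $h=V$, together with (B.1), shows that $\sup_nS_n^X(V)<\infty$ a.s.

It suffices to treat $0\le f\in\mathscr L_V$. Put $h=Gf\ge0$. The last term of (6.1) tends to zero a.s., by (B.2) and Proposition 6.3. Hence (A.3) and Step 2 give

$$\limsup_n\Bigl[S_n^X(f)-\frac{\pi(f)}{\pi(s)}S_n^X(s)\Bigr]\le0\qquad\text{a.s.}$$

Theorem 6.1 applies to the bounded function $s$, so $\limsup_nS_n^X(f)\le\pi(f)$ a.s. It also applies to $f\wedge N$ for each integer $N\ge1$, so $\liminf_nS_n^X(f)\ge\sup_N\pi(f\wedge N)=\pi(f)$ a.s. ∎
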